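# What Does Variational Inference with Future Likelihood Estimates Optimize? A Phase Transition at the Chernoff Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The VIFLE estimator of Kim et al. (2020) reduces the variance of the IWAE gradient for sequential models by replacing the future weights of one particle with their expectation. This introduces a bias, and we determine where the biased update points on long sequences. There is a critical number of particles, $N_*=1/(1-\mathrm{TV})$, where TV is the total variation distance between the proposal and the posterior. When $N\ll N_*$, a single draw of the estimator follows the per-step reverse KL divergence. When $N\gg N_*$, it follows the forward KL divergence, up to the exponentially larger $N$ at which importance sampling becomes accurate. This result needs no independence or Markov structure. For product models, $N_*$ grows at the rate of the Chernoff information, and we find the limit law of the estimator at the transition. We also show that training can be trapped at the transition, where both the IWAE bound and VIFLE's own bound are far worse than at the plain ELBO solution.

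## 1. Introduction

Multi-particle objectives such as the importance-weighted autoencoder (IWAE) bound (Burda et al., 2016) are widely used to train latent variable models. With discrete latent variables, their gradients are usually estimated by score functions (Mnih & Rezende, 2016), which become noisy on long sequences. Kim et al. (2020) addressed this with VIFLE, which uses the likelihood of future observations as a critic. In their experiments it improved with the sequence length, while the unbiased estimators deteriorated.

VIFLE treats particles asymmetrically. When it assigns credit to one particle, it averages over the future of that particle but keeps the sampled futures of all the others. Kim et al. showed that its mean is the derivative of a lower bound $\mathcal L_{\rm VIFLE}$. However, this derivative freezes one of two copies of the parameter, so the update need not increase the bound. We therefore ask which divergence VIFLE actually decreases, and in particular whether it is mode-seeking or mass-covering.

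It can be either, and the change is abrupt. The asymmetry turns each particle into a sequential test, whose stopping level is the total weight of the other particles. If that weight is below the marginal likelihood, the update is driven by typical paths of the proposal and follows the reverse KL. If it is above, the update is driven by rare particles that resemble posterior samples and follows the forward KL.

Section 2 gives the setting, and Section 3 derives the sequential test. Section 4 states the phase transition and its consequences for training. We discuss earlier work in Section 5 and examples in Section 6. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. The VIFLE estimator

Fix a state-space model $p_\theta(x_{1:T},z_{1:T})$ and an observation $x$. Let $\pi$ be the posterior and $q=q_\phi(\cdot\mid x)$ the proposal. Write $\pi_t$ and $q_t$ for their conditional densities of $z_t$ given $z_{1:t-1}$ and $x$. The score, the weight and the future likelihood are

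$$
s_t=\nabla_\phi\log q_t,\qquad w_t=\frac{p_\theta(x_t,z_t\mid x_{1:t-1},z_{1:t-1})}{q_t},\qquad \Gamma_t=p_\theta(x_{t+1:T}\mid x_{1:t},z_{1:t}).
$$

As usual, we take derivatives to commute with integrals, so that $\mathbb E_q[s_t\mid z_{1:t-1}]=0$. Put $w_{1:t}=w_1\cdots w_t$ and $w=w_{1:T}$. Given $N\ge2$ independent particles from $q$, the VIFLE update is $g=g_{\rm low}+g_{\rm VIFLE}$, where

$$
g_{\rm low}=-\sum_{i}\frac{w^{(i)}}{\sum_jw^{(j)}}\sum_ts_t^{(i)},\qquad
g_{\rm VIFLE}=\sum_{i,t}\log\frac{w^{(i)}_{1:t}\Gamma^{(i)}_t+\sum_{j\ne i}w^{(j)}}{w^{(i)}_{1:t-1}\Gamma^{(i)}_{t-1}+\sum_{j\ne i}w^{(j)}}\;s_t^{(i)} .
$$

It is convenient to divide all weights by $p_\theta(x)$. Define

$$
\rho_t=\frac{\pi_t}{q_t},\qquad M_t=\rho_1\cdots\rho_t=\frac{w_{1:t}\Gamma_t}{p_\theta(x)},\qquad W=\sum_jM_T^{(j)},\qquad R_i=W-M_T^{(i)} .
$$

Thus $M_t$ is the likelihood ratio of $\pi$ to $q$ on the first $t$ steps, with $M_0=1$. Then

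$$
g_{\rm VIFLE}=\sum_iG^{(i)}(R_i),\qquad G(y)=\sum_{t=1}^T\log\frac{y+M_t}{y+M_{t-1}}\;s_t . \tag{1}
$$

We write $\Psi(y)=\mathbb E_qG(y)$. Since $R_i$ is independent of particle $i$, we have $\mathbb Eg_{\rm VIFLE}=N\,\mathbb E\Psi(R_1)$. The values of the two bounds are (Kim et al., 2020, Appendix D)

$$
\mathcal L_{\rm IWAE}=\log p_\theta(x)+\mathbb E\log\frac WN,\qquad
\mathcal L_{\rm VIFLE}=\mathcal L_{\rm IWAE}-\Delta,\qquad
\Delta=N\,\mathbb E\log\frac{R_1+1}{W}. \tag{2}
$$

### 2.2. Long sequences

We let $T\to\infty$, and allow the model, $x$, $\phi$ and $N$ to depend on $T$.

**Assumption 1.** There are constants $b\ge1$ and $\kappa\in(0,1)$ such that, for all $T$, all time steps and all histories,

$$
|\log\rho_t|\le b,\qquad \|s_t\|\le b,\qquad \mathbb E_q\big[\sqrt{M_{t+k}/M_t}\;\big|\;z_{1:t}\big]\le b\kappa^k\quad(0\le t\le t+k\le T).
$$

The last inequality says that the proposal's errors accumulate over time. It holds, for example, if the Hellinger distance between $q_t$ and $\pi_t$ is bounded below. Throughout, $c$ and $C$ denote positive constants that depend only on $b$ and $\kappa$.

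**Assumption 2.** There are numbers $D_{\rm rev},D_{\rm fwd}$ and vectors $v_{\rm rev},v_{\rm fwd}$ such that, for every sequence $t=t(T)\to\infty$ with $t\le T$, the following limits hold in probability:

$$
\begin{aligned}
&\text{under }q:&&t^{-1}\log M_t\to-D_{\rm rev},&&t^{-1}\textstyle\sum_{u\le t}(\log\rho_u)s_u\to v_{\rm rev},\\
&\text{under }\pi:&&t^{-1}\log M_t\to D_{\rm fwd},&&t^{-1}\textstyle\sum_{u\le t}s_u\to v_{\rm fwd}.
\end{aligned}
$$

Taking expectations shows that $D_{\rm rev}$ and $D_{\rm fwd}$ are the growth rates of $\mathrm{KL}(q\|\pi)$ and $\mathrm{KL}(\pi\|q)$. Both lie in $[2\log(1/\kappa),b]$, by Assumption 1 and Jensen's inequality. Similarly,

$$
v_{\rm rev}=-\lim_{T}\frac1T\sum_t\mathbb E_q\big[\nabla_\phi\mathrm{KL}(q_t\|\pi_t)\big],\qquad
v_{\rm fwd}=-\lim_T\frac1T\nabla_\phi\mathrm{KL}(\pi\|q).
$$

So $v_{\rm rev}$ decreases the reverse KL at each step with the history held fixed, while $v_{\rm fwd}$ decreases the forward KL of the whole sequence.

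## 3. VIFLE as a Sequential Test

### 3.1. Critical number of particles

In (1), the other particles affect particle $i$ only through the level $R_i$. We first determine when this level exceeds the starting value $M_0=1$.

**Definition 1.** *The **critical number of particles** is*

$$
N_*=\frac1{\mathbb E_q\min(1,M_T)}=\frac1{1-\mathrm{TV}(q,\pi)} .
$$

**Lemma 1.** *A sum $W_k$ of $k$ independent copies of $M_T$ under $q$ satisfies*

$$
\mathbb P(W_k\ge y)\le\frac{k}{N_*y}\quad(0<y\le1),\qquad
\mathbb P(W_k\le y)\le\exp\Big(1-\frac k{2N_*y}\Big)\quad(y\ge1).
$$

*Under Assumptions 1 and 2, $N_*\ge\kappa^{-T}/b$ and $\limsup_T T^{-1}\log N_*<D_{\rm fwd}$.*

### 3.2. Stopped form of the estimator

For $y\le1$, let $\tau$ be the first $t\ge0$ with $M_t\le y$. For $y>1$, let it be the first $t$ with $M_t\ge y$. In both cases we cap $\tau$ at $T$. This is the stopping time of a one-sided sequential probability ratio test (Wald, 1945).

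**Theorem 1.** *Under Assumption 1, for every $T$,*

$$
\mathbb E_q\Big\|G(y)-\sum_{t\le\tau}(\log\rho_t)s_t\Big\|\le C\quad(0<y\le1),\qquad
\Big\|\,y\Psi(y)-\mathbb E_\pi\sum_{t\le\tau}s_t\Big\|\le C\quad(y>1).
$$

Up to bounded errors, a particle contributes one of the two KL updates until the test stops, and nothing afterwards. The second expectation is under the posterior, although all particles are drawn from the proposal.

### 3.3. Relationship with the VIFLE bound

Kim et al. show that $\mathcal L_{\rm VIFLE}\to\log p_\theta(x)$ as $N\to\infty$. This convergence cannot set in before the critical number of particles.

**Proposition 1.** *If $\pi\ll q$ and $2\le N\le N_*/2$, then $\mathcal L_{\rm VIFLE}\le\mathcal L_{\rm IWAE}-N/32$.*

Under Assumption 1, adding particles therefore makes the VIFLE gap exponentially large in $T$ before making it small. The IWAE gap never exceeds $bT$.

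## 4. Theoretical Analysis

The typical duration of the test at level $y$, and the resulting size of the update, are

$$
n(y)=\begin{cases}\min\{T,\ \log(1/y)/D_{\rm rev}\},&y\le1,\\ \min\{T,\ (\log y)/D_{\rm fwd}\},&y>1,\end{cases}
\qquad a(y)=\frac{N\,n(y)}{\max(1,y)} .
$$

Our main result describes both a single draw of the estimator and its mean.

**Theorem 2.** *Under Assumptions 1 and 2, the following limits hold in probability as $T\to\infty$.*

1. *If $N/N_*\to0$, then $g/a(W)\to v_{\rm rev}$.*
2. *If $N/N_*\to\infty$ and $\limsup T^{-1}\log N<D_{\rm fwd}$, then $g/a(W)\to v_{\rm fwd}$.*
3. *If $\liminf T^{-1}\log N>D_{\rm fwd}$, the two parts cancel to leading order: $g_{\rm VIFLE}/T\to v_{\rm fwd}$ and $g_{\rm low}/T\to-v_{\rm fwd}$.*

*In case 1, and in case 2 when $N\ge T^2N_*$, there are numbers $A_T>0$ such that $\mathbb Eg/A_T$ has the same limit.*

*Finally, let $\hat g$ use approximate future likelihoods with $|\log(\hat\Gamma_t/\Gamma_t)|\le\varepsilon\le1$ at all steps and histories. In cases 1 and 2, $\|\hat g-g\|/a(W)=O_P(\varepsilon)$.*

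Case 1 includes every fixed or polynomial number of particles. For fixed $N$, it gives $g/(NT)\to v_{\rm rev}$. The relative noise then vanishes as sequences grow whenever $v_{\rm rev}\neq0$, which is consistent with the experiments of Kim et al. By Lemma 1, the range of $N$ in case 2 is always exponentially wide.

To study the transition itself, we use **product models**. Here $\pi=\mu^{\otimes T}$ and $q_\phi=\nu_\phi^{\otimes T}$, where $\mu\ne\nu_\phi$ are positive distributions on a finite set and $\nu_\phi$ is smooth in $\phi$. Both assumptions hold, with

$$
D_{\rm rev}=\mathrm{KL}(\nu_\phi\|\mu),\quad D_{\rm fwd}=\mathrm{KL}(\mu\|\nu_\phi),\quad v_{\rm rev}=-\nabla D_{\rm rev},\quad v_{\rm fwd}=-\nabla D_{\rm fwd}.
$$

Chernoff's (1952) theorem on the error of hypothesis tests states that

$$
\frac1T\log N_*\to I(\phi):=-\min_{0\le\alpha\le1}\log\sum_z\mu(z)^\alpha\nu_\phi(z)^{1-\alpha}. \tag{3}
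$$

The function $I$ is the Chernoff information, and the minimizing $\alpha$ lies in $(0,1)$.

**Theorem 3.** *Fix a product model in which $\log\rho_1$ is not supported on an arithmetic progression, and let $\alpha$ be the minimizer in (3). Then $\Psi$ converges locally uniformly on $(0,\infty)$ to a continuous function $\Psi_\infty$. If $N/N_*\to\lambda\in(0,\infty)$, then $g/N\to\Psi_\infty(Y)$ in distribution, where $Y$ is the positive stable variable with*

$$
\mathbb Ee^{-uY}=\exp(-\lambda\gamma u^\alpha),\qquad \gamma=\int_0^\infty m^{1-\alpha}e^{-m}\,dm .
$$

*If $v_{\rm rev}$ and $v_{\rm fwd}$ are nonzero and have different directions, the direction of $\Psi_\infty(Y)$ is not deterministic.*

So the conditions on $N/N_*$ in Theorem 2 are sharp. At the transition, the direction stays random despite the exponentially many particles.

During training $N$ is fixed, but $N_*$ moves with $\phi$. Consider a product model with $\phi$ in a compact convex set $\Phi\subset\mathbb R^d$. Suppose that $D_{\rm rev}$ and $D_{\rm fwd}$ are strictly convex, as they are whenever $\phi\mapsto\nu_\phi$ is affine and injective. Suppose also that their minimizers $\phi_{\rm rev}$ and $\phi_{\rm fwd}$ are interior points. Note that $\phi_{\rm rev}$ maximizes the ELBO.

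Let $F_T(\phi)=\mathbb Eg$. We call $\phi$ a *rest point* if it is fixed by projected ascent along $F_T$, that is, if $\langle F_T(\phi),\phi'-\phi\rangle\le0$ for all $\phi'\in\Phi$. Rest points exist by Brouwer's theorem.

**Theorem 4.** *In this setting, let $N=\lceil e^{rT}\rceil$ with $0<r<D_{\rm fwd}(\phi_{\rm fwd})$.*

*(a) If $I(\phi_{\rm rev})<r<I(\phi_{\rm fwd})$, every sequence of rest points $\phi_T$ satisfies $I(\phi_T)\to r$, and*

$$
\begin{aligned}
\mathcal L_{\rm IWAE}(\phi_T)&\le\mathcal L_{\rm IWAE}(\phi_{\rm rev})-\big(r-I(\phi_{\rm rev})-o(1)\big)T,\\
\mathcal L_{\rm VIFLE}(\phi_T)&\le\mathcal L_{\rm VIFLE}(\phi_{\rm rev})-e^{(r-o(1))T}.
\end{aligned}
$$

*If $d=1$ and $T$ is large, the flow $\dot\phi=F_T(\phi)$ started at $\phi_{\rm rev}$ converges to such a point.*

*(b) If $I(\phi_{\rm fwd})<r<I(\phi_{\rm rev})$, the flow is bistable. Each of $\phi_{\rm rev}$ and $\phi_{\rm fwd}$ has arbitrarily small neighborhoods that the flow cannot leave once $T$ is large.*

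Since $I<D_{\rm fwd}$, one of these cases occurs for an interval of $r$ whenever $I(\phi_{\rm rev})\ne I(\phi_{\rm fwd})$. In case (a), VIFLE settles at the minimizer of neither divergence. The one-dimensional flow leaves the ELBO solution and lowers its own bound by an exponentially large amount. This happens with exact future likelihoods and no gradient noise.

## 5. Related Works

The estimator and its bound are due to Kim et al. (2020). They order the bounds and treat the limit $N\to\infty$ for a fixed sequence. We know of no earlier analysis of the direction or the rest points of their update.

For the IWAE gradient itself, Rainforth et al. (2018), Liévin et al. (2020) and Daudel et al. (2026) study large $N$ for a fixed model. In that limit the gradient decreases the variance of the weights. Daudel et al. (2023) let the dimension grow with subexponentially many particles, and Daudel & Roueff (2024) study reparameterized gradients in a joint limit with Gaussian log-weights. These results concern the IWAE family of bounds and unbiased estimators of their gradients. Theorem 2 concerns an effect of the critic. It covers dependent sequences with $N$ from constant to exponential, and it holds for single draws.

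Chatterjee & Diaconis (2018) show that importance sampling needs about $\exp\mathrm{KL}(\pi\|q)$ samples. This is the boundary between cases 2 and 3, and we use their truncation argument there. The vector $-g_{\rm low}$ is the forward-KL update of reweighted wake-sleep (Bornschein & Bengio, 2015). VIFLE finds that direction with exponentially fewer particles than importance sampling requires, because it uses only a prefix of each sequence.

Stable limits for sums of random products are known from work on the random energy model (Ben Arous et al., 2005; Kabluchko, 2009). The limit of $W$ behind Theorem 3 is an instance of that theory. We rederive it only to express its scale through $N_*$.

The direction $v_{\rm rev}$ is that of on-policy distillation with a reverse-KL loss (Agarwal et al., 2024), with the posterior as teacher. Czarnecki et al. (2019) showed that on-policy distillation updates need not be gradient fields. Nota & Thomas (2020) showed the same for the usual discounted policy gradient.

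## 6. Examples

### 6.1. Hidden Markov models

Consider a finite-state hidden Markov model whose initial, transition and emission probabilities are bounded above and away from zero. Let the proposal $q_\phi(z_t\mid z_{t-1},x_t)$ be bounded away from zero, with bounded scores. Let the data come from any stationary ergodic process.

For almost every data sequence, Assumption 2 and the first two bounds of Assumption 1 hold (Appendix F). Theorem 2 therefore applies whenever the proposal is persistently misspecified, in the sense of the third bound.

### 6.2. A three-state model that stalls

Take

$$
\mu=(0.5,\ 0.495,\ 0.005),\qquad \nu_\phi=(1-\phi,\ 0.01\phi,\ 0.99\phi),\qquad\Phi=[0.001,0.999].
$$

Differentiation gives $\phi_{\rm fwd}=1/2$ and $\phi_{\rm rev}=1/(1+99^{0.98})\approx0.011$. By symmetry, $I(\phi_{\rm fwd})=-\log(0.5+\sqrt{0.0099})>0.51$.

For every distribution $m$, Jensen's inequality gives $I(\phi)\le\max\{\mathrm{KL}(m\|\mu),\mathrm{KL}(m\|\nu_\phi)\}$. At $\phi_{\rm rev}$, the choice $m=(0.92,0.08,0)$ gives about $0.415$ and $0.461$, so $I(\phi_{\rm rev})<0.47$.

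Theorem 4(a) thus applies with $r=1/2$. For large $T$, running the mean VIFLE update from the ELBO solution loses at least $0.03T$ nats of the IWAE bound.

## 7. Conclusion

On long sequences, VIFLE is mode-seeking when the particles' total weight is well below the marginal likelihood. It is mass-covering when the total is well above it, until importance sampling becomes accurate. The change occurs at $1/(1-\mathrm{TV})$ particles, and training can stall exactly there.

Our boundedness assumption excludes Gaussian models, and Theorems 3 and 4 are proved only for product models. The forward phase needs exponentially many particles, so long sequences at ordinary budgets fall in the reverse phase. We have not treated the full-replacement estimator of Kim et al., or their other index sets.

## References

Agarwal, R., et al. On-policy distillation of language models: Learning from self-generated mistakes. In *ICLR*, 2024.

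Ben Arous, G., Bogachev, L., and Molchanov, S. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 132, 2005.

Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.

Bornschein, J. and Bengio, Y. Reweighted wake-sleep. In *ICLR*, 2015.

Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. In *ICLR*, 2016.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

Czarnecki, W. M., et al. Distilling policy distillation. In *AISTATS*, 2019.

Daudel, K., Benton, J., Shi, Y., and Doucet, A. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. *JMLR*, 24, 2023.

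Daudel, K. and Roueff, F. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

Daudel, K., Tran, M.-N., and Zhang, C. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412, 2026.

Kabluchko, Z. Limiting distributions for sums of independent random products. arXiv:0904.4127, 2009.

Kim, G.-H., Jang, Y., Yang, H., and Kim, K.-E. Variational inference for sequential data with future likelihood estimates. In *ICML*, 2020.

Liévin, V., Dittadi, A., Christensen, A., and Winther, O. Optimal variance control of the score-function gradient estimator for importance-weighted bounds. In *NeurIPS*, 2020.

Mnih, A. and Rezende, D. J. Variational inference for Monte Carlo objectives. In *ICML*, 2016.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *AAMAS*, 2020.

Rainforth, T., et al. Tighter variational bounds are not necessarily better. In *ICML*, 2018.

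Stone, C. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36, 1965.

Wald, A. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16, 1945.

## A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For $y\le1$,

$$
\mathbf 1\{W_k\ge y\}\le\sum_j\min(1,M_T^{(j)}/y)\le y^{-1}\sum_j\min(1,M_T^{(j)}),
$$

which gives the first bound. For $y\ge1$, the inequality $1-e^{-u}\ge\frac12\min(1,u)$ gives $\mathbb E_qe^{-M_T/y}\le1-1/(2N_*y)$. The second bound follows from $\mathbb P(W_k\le y)\le e\,\mathbb Ee^{-W_k/y}$.

Next, $1/N_*\le\mathbb E_q\sqrt{M_T}\le b\kappa^T$. For the last claim, choose $\epsilon>0$ with $(1-\epsilon)D_{\rm fwd}>b\epsilon$, and let $t=\lfloor(1-\epsilon)T\rfloor$. If $M_t\ge e^{b(T-t)}$, then $M_T\ge1$. Assumption 2 therefore gives

$$
1/N_*\ge\mathbb E_\pi\big[M_t^{-1}\mathbf 1\{M_t\ge e^{b(T-t)}\}\big]\ge e^{-(1-\epsilon)D_{\rm fwd}T-o(T)}.\qquad\square
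$$

*Proof of Proposition 1.* Condition on $R_1=y$ and put $U=(y+M_T)/(y+1)$. Since $\mathbb EU=1$,

$$
-\mathbb E\log U=\mathbb E[U-1-\log U]\ge\tfrac12\mathbb E(1-U)_+^2\ge\frac{(\mathbb E_q(1-M_T)_+)^2}{2(1+y)^2}=\frac{(1-1/N_*)^2}{2(1+y)^2}.
$$

Hence, whenever $N_*\ge4$,

$$
\Delta\ge\frac N4\,\mathbb E(1+R_1)^{-2}. \tag{4}
$$

If $2\le N\le N_*/2$, Lemma 1 gives $\mathbb P(R_1<1)\ge1/2$, so $\Delta\ge N/32$. □

## B. Proof of Theorem 1

We repeatedly use $\mathbb E_q[M_tf(z_{1:t})]=\mathbb E_\pi f(z_{1:t})$. Its conditional form and Assumption 1 give

$$
\mathbb E_\pi\big[\sqrt{M_t/M_{t+k}}\;\big|\;z_{1:t}\big]\le b\kappa^k. \tag{5}
$$

**Lemma 2.** *For every $y>0$, under both $q$ and $\pi$, we have $\mathbb E\sum_{t=0}^T\min(M_t/y,\ y/M_t)\le C$.*

*Proof.* Fix an interval of length one, and let $\sigma$ be the first time that $\log M_t$ lies in it. At any visit $t\geq\sigma$, both $\sqrt{M_t/M_\sigma}$ and its reciprocal are at least $e^{-1/2}$. Condition on the path up to $\sigma$, and use Assumption 1 under $q$ or (5) under $\pi$. The expected number of visits is at most $e^{1/2}b/(1-\kappa)$. Now sum over the intervals $\log y+[j,j+1)$, $j\in\mathbb Z$, on which the summand is at most $e^{1-|j|}$. □

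*Proof of Theorem 1.* Put $m=M_{t-1}/y$. The coefficient of $s_t$ in (1) is

$$
\ell_t=\log\Big(1+\frac{m}{1+m}(\rho_t-1)\Big)=\log\rho_t+\log\Big(1+\frac{\rho_t^{-1}-1}{1+m}\Big).
$$

All arguments of logarithms lie in $[e^{-b},e^b]$. Consequently,

$$
|\ell_t|\le C\min(1,m),\qquad|\ell_t-\log\rho_t|\le C/m,\qquad|\ell_t-m(\rho_t-1)|\le Cm^2. \tag{6}
$$

First consider the terms after $\tau$. They are present only if $\tau<T$, and then $M_\tau\le e^by$. By (6), their total norm is at most $C\sum_{\tau\le u<T}\sqrt{M_u/M_\tau}$. By Assumption 1, its expectation is at most $C\,q(\tau<T)$. For $y>1$, Doob's maximal inequality gives $q(\tau<T)\le1/y$. These terms therefore contribute at most $C/\max(1,y)$.

Now let $t\le\tau$. If $y\le1$, then $m>1$. By (6) and Lemma 2, replacing $\ell_t$ with $\log\rho_t$ has total expected error at most $C$. This proves the first claim.

If $y>1$, then $m<1$. The event $\{t\le\tau\}$ depends only on $z_{1:t-1}$, and $s_t$ has conditional mean zero under $q$. Hence

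$$
\mathbb E_q[\mathbf 1_{t\le\tau}\,m(\rho_t-1)s_t]=y^{-1}\mathbb E_\pi[\mathbf 1_{t\le\tau}s_t],\qquad
\mathbb E_q[\mathbf 1_{t\le\tau}\,m^2]=y^{-1}\mathbb E_\pi[\mathbf 1_{t\le\tau}\,m].
$$

By Lemma 2 under $\pi$, the second expression sums over $t$ to at most $C/y$. Together with (6), this proves the second claim. □

## C. Proof of Theorem 2

We control fluctuations with

$$
H(y)=\sum_{t=0}^Th_t,\qquad h_t=\min(1,M_t/y).
$$

By (6), $\|G(y)\|\le CH(y)$. We also have the crude bounds $\|G(y)\|\le b^2T$, $H(y)\le T+1$ and $\|g_{\rm low}\|\le bT$.

**Lemma 3.** *(a) Multiplying each $M_t$ by a factor in $[e^{-\eta},e^\eta]$, where $\eta\le1$, changes $G(y)$ by at most $C\eta H(y)$. The same holds for multiplying $y$ by such a factor.*

*(b) For all $y>0$, $\mathbb E_qH(y)\le C(1+n(y))/\max(1,y)$. For $y\ge1$, also $\mathbb E_qH(y)^2\le C(1+n(y))/y$.*

*Proof.* For (a), write $\ell_t=\log(1+M_t/y)-\log(1+M_{t-1}/y)$. On $[-1,1]$, the derivative of $u\mapsto\log(1+e^uM_t/y)$ is at most $eh_t$.

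For (b), note that

$$
\sum_{t=0}^T\min\big(1,\ b\kappa^te^{|\log y|/2}\big)\le C(1+n(y)). \tag{7}
$$

Since $h_t\le\min(1,\sqrt{M_t/y})$, this settles the case $y\le1$. The same bound, applied conditionally, gives $\mathbb E_q[\sum_{u\ge t}h_u\mid z_{1:t}]\le C(1+\log^+(M_t/y))$. Also, $\min(1,m)(1+\log^+m)\le2m\min(1,m^{-1/2})$ for $m>0$. For $y\geq1$, it follows that

$$
\mathbb E_q[H+H^2]\le C\sum_t\mathbb E_q\big[h_t\big(1+\log^+(M_t/y)\big)\big]\le\frac Cy\sum_t\mathbb E_\pi\min\big(1,\sqrt{y/M_t}\big).
$$

Now apply (5) and (7). □

**Lemma 4.** *For every sequence $L=L(T)\to\infty$,*

$$
\sup_{y\le1/L}\mathbb E_q\Big\|\frac{G(y)}{n(y)}-v_{\rm rev}\Big\|\to0,\qquad
\sup_{y\ge L}\Big\|\frac{y\Psi(y)}{n(y)}-v_{\rm fwd}\Big\|\to0 .
$$

*Proof.* It suffices to consider sequences $y\to0$ and $y\to\infty$. In both cases $n=n(y)\to\infty$.

Let $y\to0$ and work under $q$. Put $k=\min(T,\lceil2n\rceil)$. Apply Assumption 2 at the times $\lfloor jk/J\rfloor$, $1\le j\le J$, and use bounded increments between them. Since $J$ is arbitrary,

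$$
\max_{t\le k}|\log M_t+tD_{\rm rev}|=o_P(n).
$$

Fix $\epsilon\in(0,1)$. With probability tending to one, $M_t$ does not reach $y$ before time $(1-\epsilon)n$. If $\lceil(1+\epsilon)n\rceil\le T$, it has reached $y$ by that time with probability tending to one. Otherwise $\tau\le T\le(1+\epsilon)n$. Thus $\tau/n\to1$ in probability.

Moreover, $\tau\le T$ and $q(\tau>t)\le q(M_t>y)\le b\kappa^te^{|\log y|/2}$, so $\mathbb E\tau^2\le Cn^2$. Hence $\mathbb E|\tau-n|=o(n)$. We may therefore replace $\tau$ by $\lfloor n\rfloor$ in Theorem 1. Assumption 2 and bounded convergence give the first claim.

For $y\to\infty$, the same argument applies under $\pi$, with drift $D_{\rm fwd}$ and with (5) for the tail of $\tau$. □

The levels $R_i$ couple the particles, so above the transition we need concentration that is uniform in the level.

**Lemma 5.** *Suppose that $\liminf T^{-1}\log N>0$ and $L\to\infty$, and fix $\eta\in(0,1/2]$. With probability tending to one, for all $y\in[L,N\sqrt T]$ and all $y_1,\dots,y_N\in[(1-\eta)y,y]$,*

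$$
\Big\|\sum_iG^{(i)}(y_i)-a(y)v_{\rm fwd}\Big\|\le C\eta\,a(y),\qquad\sum_iH^{(i)}(y_i)\le C\,a(y).
$$

*Proof.* Consider the grid points $u=Le^{k\eta}\le N\sqrt T$, $k\ge0$. By Lemma 3(b) and Chebyshev's inequality, the bounds

$$
\Big\|\sum_iG^{(i)}(u)-N\Psi(u)\Big\|\le\eta\,a(u),\qquad\sum_iH^{(i)}(u)\le C\,a(u)
$$

fail at $u$ with probability at most $C/(\eta^2a(u))=Cu/(\eta^2Nn(u))$. For large $T$ we have $n(u)\ge1$ on the grid, and $n(u)$ is of order $T$ when $u\ge\sqrt N$. Summing the two geometric series gives a total failure probability of $O(N^{-1/2}+T^{-1/2})$.

By Lemma 4, $N\Psi(u)=a(u)(v_{\rm fwd}+o(1))$ uniformly on the grid. Given $y$, take the grid point with $u\le y<ue^\eta$. Then $|\log(y_i/u)|\le2\eta$, $H^{(i)}(y_i)\le eH^{(i)}(u)$ and $a(y)/a(u)=1+O(\eta)$. Lemma 3(a) completes the proof. □

*Proof of Theorem 2.*

**Case 1.** Let $\delta=\sqrt{N/N_*}\to0$. By Lemma 1, $\mathbb P(W\ge\delta)\le\delta$. On the complement, $a(W)\ge Nn(\delta)$. Since $R_i$ is independent of particle $i$, Lemmas 3(b) and 4 and Markov's inequality give

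$$
\frac1N\sum_{i:\,R_i\le\delta}\Big\|\frac{G^{(i)}(R_i)}{n(R_i)}-v_{\rm rev}\Big\|=o_P(1),\qquad
\frac1N\sum_{i:\,R_i\le\delta}\frac{H^{(i)}(R_i)}{n(R_i)}=O_P(1). \tag{8}
$$

Since $N_*$ is exponential in $T$, we have $n(\delta)\ge cT$ when $N<T$ and $T$ is large. By passing to subsequences, we may assume that $N\to\infty$ or that $N$ is constant.

If $N\to\infty$, then $Nn(\delta)/T\ge\min(n(\delta),cN)\to\infty$. So $g_{\rm low}$ and the contribution of the heaviest particle are negligible. Every other particle has $R_i\in[W/2,W]$, so $n(R_i)/n(W)\to1$ uniformly on $\{W<\delta\}$. The claim follows from (8).

If $N$ is constant, each $T^{-1}\log M_T^{(j)}$ tends to $-D_{\rm rev}$ in probability. Hence $n(W)/T$ and all $n(R_i)/T$ tend to one. The scores are martingale differences, so $\mathbb E\|g_{\rm low}\|\le Nb\sqrt T$. Again (8) gives the claim.

In both subcases, $\sum_iH^{(i)}(R_i)=O_P(a(W))$ and $\mathbb E\|g_{\rm low}\|=o(Nn(\delta))$.

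**Case 2.** Let $L=\sqrt{N/N_*}$. Lemma 1 gives $\mathbb P(W\le L)\le e^{1-L/2}\to0$. By Assumption 2,

$$
\mathbb E\min(1,W/N)\le\mathbb E_q\min(N,M_T)=\mathbb E_\pi\min(N/M_T,1)\to0,
$$

so $W=o_P(N)$. If $L\le W\le\sqrt N$, then $a(W)\ge\sqrt N$. If $W>\sqrt N$, then $a(W)\ge cTN/W$. Therefore $a(W)/T\to\infty$ in probability, and $g_{\rm low}$ is negligible.

Fix $\eta\in(0,1/2]$. At most $1/\eta$ particles have $M_T^{(i)}>\eta W$. Replacing their levels $R_i$ by $W$ changes the sums of $G$ and of $H$ by $O(T/\eta)=o_P(a(W))$. All levels then lie in $[(1-\eta)W,W]$, so Lemma 5 applies with $y=W$. As $\eta$ is arbitrary, the claim follows. Again $\sum_iH^{(i)}(R_i)=O_P(a(W))$.

**Case 3.** Choose $\epsilon>0$ such that $B=e^{(D_{\rm fwd}+\epsilon)T}=o(N)$. The part of $W/N$ from particles with $M_T>B$ has mean $\pi(M_T>B)\to0$. The remainder has mean tending to one and variance at most $B/N$. Hence $W/N\to1$ and $\max_iM_T^{(i)}/W\to0$ in probability.

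It follows that $a(W)/T\to1$, and Lemma 5 with $L=\sqrt N$ gives $g_{\rm VIFLE}/T\to v_{\rm fwd}$. For the other part,

$$
\Big\|\frac{g_{\rm low}}T+v_{\rm fwd}\Big\|\le\frac NW\cdot\frac1N\sum_iM_T^{(i)}\Big\|\frac1T\sum_ts_t^{(i)}-v_{\rm fwd}\Big\|.
$$

The average on the right has expectation $\mathbb E_\pi\|T^{-1}\sum_ts_t-v_{\rm fwd}\|\to0$.

**Means.** Recall that $\mathbb Eg_{\rm VIFLE}=N\mathbb E\Psi(R_1)$. In case 1, set

$$
A_T=\mathbb E[a(R_1)\mathbf 1\{R_1\le\delta\}]\ge(1-\delta)Nn(\delta).
$$

By Lemma 4, the event $\{R_1\le\delta\}$ contributes $A_T(v_{\rm rev}+o(1))$. By Lemma 3(b), its complement contributes at most $C\delta Nn(\delta)=o(A_T)$. We already showed that $\mathbb E\|g_{\rm low}\|=o(A_T)$.

In case 2 with $N\ge T^2N_*$, set $A_T=\mathbb E[a(R_1)\mathbf 1\{R_1>\sqrt T\}]$. By Lemma 4, this event contributes $A_T(v_{\rm fwd}+o(1))$. By Lemma 1, its complement contributes at most $Nb^2Te^{1-T^{3/2}/4}$, which tends to zero because $\log N=O(T)$. Since $R_1\to\infty$ and $R_1/N\to0$ in probability, we have $a(R_1)/T\to\infty$ as before. So $A_T/T\to\infty$, and $g_{\rm low}$ is negligible.

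**Approximate future likelihoods.** Neither $R_i$ nor $g_{\rm low}$ involves $\hat\Gamma$. By Lemma 3(a),

$$
\|\hat g-g\|\le C\varepsilon\sum_iH^{(i)}(R_i)=O_P(\varepsilon\,a(W)).\qquad\square
$$

## D. Proof of Theorem 3

In a product model, the $t$-th term of $\Psi(y)$ does not depend on $T$. By (6), its norm is at most $C\kappa^ty^{-1/2}$. This gives locally uniform convergence to a continuous $\Psi_\infty$.

Let $\tilde{\mathbb P}$ be the product law whose marginal is proportional to $\mu^\alpha\nu_\phi^{1-\alpha}$. By the choice of $\alpha$, $X=\log M_T$ is a centered random walk under this law, with some step variance $\sigma^2>0$. Also,

$$
\mathbb E_qf(M_T)=e^{-TI}\,\tilde{\mathbb E}[f(e^X)e^{-\alpha X}].
$$

Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. For a centered nonlattice walk, Stone's (1965) local limit theorem states that, for each $h>0$ and uniformly in $u$,

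$$
\sqrt T\,\tilde{\mathbb P}(u<X\le u+h)=h\varphi(u/\sqrt T)+o(1).
$$

If $f$ is continuous and $f(m)=O(\min(1,m))$, then $f(e^u)e^{-\alpha u}$ decays exponentially in $|u|$. Approximating it by step functions gives

$$
\sqrt T\,e^{TI}\,\mathbb E_qf(M_T)\to\varphi(0)\int_0^\infty f(m)m^{-1-\alpha}\,dm .
$$

The integral equals $1/(\alpha(1-\alpha))$ for $f(m)=\min(1,m)$. It equals $\gamma u^\alpha/(\alpha(1-\alpha))$ for $f(m)=1-e^{-um}$. Hence $N\,\mathbb E_q[1-e^{-uM_T}]\to\lambda\gamma u^\alpha$, and $W\to Y$ in distribution. In particular, $\log W$ is tight.

On a compact subset of $(0,\infty)$, $\mathbb E_qH(y)^2$ is bounded uniformly in $T$, because $H(y)\le\max(1,1/y)H(1)$. Fix $\eta\in(0,1/2]$ and a finite grid in that set with logarithmic spacing $\eta$. At each grid point $u$, Chebyshev's inequality shows that the averages of $G^{(i)}(u)$ and $H^{(i)}(u)$ differ from their means by $o_P(1)$.

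The particles with $M_T^{(i)}>\eta W$, together with $g_{\rm low}$, contribute $O(T/\eta)=o(N)$. For the others, we use Lemma 3(a) as in Lemma 5. Letting $\eta\to0$ and then enlarging the compact set gives $g/N-\Psi(W)\to0$ in probability. The limit law follows.

Finally, given $y_j\to0$ or $y_j\to\infty$, choose increasing $T_j$ with $\|\Psi(y_j)-\Psi_\infty(y_j)\|\le1/\max(1,y_j)$. Lemma 4 shows that the direction of $\Psi_\infty(y_j)$ tends to that of $v_{\rm rev}$ or $v_{\rm fwd}$, respectively. Since $Y$ gives positive mass to every interval in $(0,\infty)$, the last claim follows. □

## E. Proof of Theorem 4

Let $\phi_T\to\phi$ in $\Phi$. Assumptions 1 and 2 hold along this sequence, with the limits belonging to $\phi$. Since $q_{\phi_T}/q_\phi=e^{o(T)}$ uniformly, (3) gives $T^{-1}\log N_*(\phi_T)\to I(\phi)$. Also $r<D_{\rm fwd}(\phi)$. Theorem 2 therefore provides $A_T>0$ with

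$$
\frac{F_T(\phi_T)}{A_T}\to\begin{cases}-\nabla D_{\rm rev}(\phi),&I(\phi)>r,\\-\nabla D_{\rm fwd}(\phi),&I(\phi)<r.\end{cases} \tag{9}
$$

**Part (a).** By compactness, it suffices to treat rest points $\phi_T$ that converge to some $\phi$. Suppose that $I(\phi)>r$. Then (9) gives $\langle\nabla D_{\rm rev}(\phi),\phi'-\phi\rangle\ge0$ for all $\phi'\in\Phi$. Convexity forces $\phi=\phi_{\rm rev}$, which contradicts $I(\phi_{\rm rev})<r$. Similarly, $I(\phi)<r$ forces $\phi=\phi_{\rm fwd}$, again a contradiction. So $I(\phi)=r$, and $I(\phi_T)\to r$ by continuity.

Let $\alpha$ be the minimizer in (3) at $\phi$. At $\phi_T$, subadditivity of $m\mapsto m^\alpha$ gives

$$
\mathbb EW^\alpha\le N\,\mathbb E_qM_T^\alpha=e^{o(T)}.
$$

By Jensen's inequality, $\mathbb E\log W\le o(T)$. By Markov's inequality, $R_1\le e^{o(T)}$ with probability at least $1/2$. So (4) gives $\Delta\ge e^{(r-o(1))T}$.

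At $\phi_{\rm rev}$, put $y=N/(T^2N_*)=e^{(r-I(\phi_{\rm rev})+o(1))T}$. Lemma 1 gives $\mathbb P(R_1\le y)\le e^{1-T^2/4}$, and $R_1\ge e^{-bT}$ always holds. Hence

$$
\mathbb E\log W\ge\log y-o(1),\qquad
\Delta\le N\,\mathbb E\log(1+1/R_1)\le\frac Ny+o(1)=e^{(I(\phi_{\rm rev})+o(1))T}.
$$

Substituting these estimates into (2) proves both inequalities.

If $d=1$, assume without loss of generality that $\phi_{\rm rev}<\phi_{\rm fwd}$. By (9), $F_T(\phi_{\rm rev})>0>F_T(\phi_{\rm fwd})$ for large $T$. The function $F_T$ is a finite sum of smooth functions, so the flow from $\phi_{\rm rev}$ converges to its first zero on the right.

**Part (b).** Take a small sublevel set of $D_{\rm rev}$ around $\phi_{\rm rev}$, contained in both $\{I>r\}$ and the interior of $\Phi$. Its boundary is compact, and $\nabla D_{\rm rev}\ne0$ there. For large $T$, we have $\langle F_T,\nabla D_{\rm rev}\rangle<0$ on the whole boundary, since a convergent sequence of exceptions would contradict (9). So the flow cannot leave the set. The same argument applies to $D_{\rm fwd}$ around $\phi_{\rm fwd}$, inside $\{I<r\}$. □
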